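\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Converse Bounds for Stable Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable encoder sends nearby source sequences to nearby codewords. For a Bernoulli($p$) source with $0<p<1/2$, and Hamming distance thresholds linear in the blocklength, Wen and Gohari proved two converse bounds on stable lossless codes: a degree bound and a clique size bound. We give a short, self-contained proof of both by counting the correctly decoded sequences in one Hamming ball. The proof uses the law of large numbers and one elementary induction, and it cites no theorem of extremal set theory. It also strengthens the degree bound.
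\end{abstract}

\section{Introduction}

Classical compression schemes such as random binning may rewrite much of the codeword when one source symbol changes. Motivated by neural compressors, which tend to be far less sensitive, Wen and Gohari \cite{WG} asked what it costs to forbid this behavior. For a binary source with the Hamming distance $d_H$, they call an encoder $f_n$ \emph{$(D_n,D_n')$-stable} if
\begin{equation}\label{eq:stable}
d_H(x,\tilde x)\le D_n\implies d_H\bigl(f_n(x),f_n(\tilde x)\bigr)\le D_n'
\qquad\text{for all }x,\tilde x\in\{0,1\}^n.
\end{equation}
Their main results are two necessary conditions on the rate when $D_n$ and $D_n'$ grow linearly in $n$.

The proof in \cite{WG} passes to one type class and regards the encoder as a graph homomorphism. It shows that large induced subgraphs of a vertex-transitive graph nearly retain its degree and clique number, and then estimates these quantities. The clique estimate uses the extremal families of the Ahlswede--Khachatrian theorem \cite{AK}, an optimization over two parameters, and Kleitman's diameter theorem \cite{Kleitman}. We know of no other proof of the two bounds.

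Kleitman's theorem has a spectral proof due to Huang, Klurman and Pohoata \cite{HKP}. They also recover it up to a constant factor, which would be enough here, from a rank bound for polynomial matrices. Constraints related to \eqref{eq:stable} appear in the smooth compression of Montanari and Mossel \cite{MM} and in Polyanskiy's work on maps that keep distant points apart \cite{Polyanskiy}.

\smallskip
\noindent\textbf{Contributions.}
We prove both bounds, in the binary setting of \cite{WG}, by one counting argument. Writing the source as a random center plus independent noise produces a Hamming ball that contains many correctly decoded sequences. If the ball has radius $D_n$, their codewords lie in a ball of radius $D_n'$, and the degree bound follows in a stronger form. If it has radius $D_n/2$, their codewords form a set of diameter at most $D_n'$, and the clique size bound follows. We bound the size of such a set by an induction of a few lines. Type classes, automorphism groups, the two-parameter optimization and both extremal theorems are no longer needed.

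The ingredients have classical origins. The decomposition of the source is the backward test channel of rate-distortion theory \cite[Ch.~10]{CT}, and the optimizer found in \cite{WG} corresponds to such a channel. Averaging over centers is the Elias--Bassalygo device (see, e.g., \cite{Polyanskiy}). The inequality of Lemma~\ref{lem:cross} also follows from a concentration inequality that Talagrand proved by induction on the dimension \cite[Prop.~2.1.1]{Talagrand}. We prove it directly, in a two-set form whose induction step involves only four numbers.

\smallskip
\noindent\textbf{Organization.}
We fix the model in Section~\ref{sec:prelim}, state the bounds in Section~\ref{sec:bounds}, and prove both theorems in full in Section~\ref{sec:proofs}. A numerical example and an open question follow in Sections~\ref{sec:num} and~\ref{sec:future}. The appendix treats the secondary result of \cite{WG}, on sublinear integer thresholds.

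\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Throughout, $X^n$ has i.i.d.\ Bernoulli($p$) coordinates with $0<p<\frac12$. A code of rate $R>0$ is a pair of maps
\[
f_n:\{0,1\}^n\to\{0,1\}^{\ell_n},\qquad g_n:\{0,1\}^{\ell_n}\to\{0,1\}^n,\qquad \ell_n\triangleq\lfloor nR\rfloor .
\]
Its set of correctly decoded sequences is
\[
\mathcal C_n\triangleq\{x: g_n(f_n(x))=x\}.
\]
In particular, $f_n$ is injective on $\mathcal C_n$. The rate $R$ is \emph{$(D_n,D_n')$-achievable} if some sequence of rate-$R$ codes satisfies \eqref{eq:stable} and has $\Pr[X^n\in\mathcal C_n]\to1$.

\subsection{Notations}

Logarithms have base $2$, and $h_2$ is the binary entropy function. We write $|x|$ for the Hamming weight, $\oplus$ for coordinatewise addition modulo $2$, and $B(y,r)$ for the closed Hamming ball with center $y$ and radius $r$ in the cube containing $y$.

\section{Converse bounds}\label{sec:bounds}

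In the \emph{linear regime}, $D_n/n\to d_1>0$ and $D_n'/n\to d_2>0$. The bounds of \cite{WG} involve the functions
\begin{gather*}
s(t)\triangleq p\,h_2\Bigl(\frac tp\Bigr)+(1-p)\,h_2\Bigl(\frac t{1-p}\Bigr),\qquad
F(d_1,p)\triangleq\begin{cases}s(d_1/2),& d_1/2<p(1-p),\\ h_2(p),& d_1/2\ge p(1-p),\end{cases}\\
G(d,R)\triangleq\begin{cases}R\,h_2(d/R),& d<R/2,\\ R,& d\ge R/2,\end{cases}\qquad
\Psi(d,R)\triangleq G(d/2,R).
\end{gather*}

\begin{theorem}[Degree bound]\label{thm:degree}
In the linear regime, every $(D_n,D_n')$-achievable rate $R$ satisfies
\[
F(d_1,p)\le h_2\bigl(\min\{d_1,p\}\bigr)\le G(d_2,R).
\]
The first inequality is strict if $d_1<2p(1-p)$.
\end{theorem}

\begin{theorem}[Clique size bound]\label{thm:clique}
In the linear regime, every $(D_n,D_n')$-achievable rate $R$ satisfies
\[
h_2\bigl(\min\{d_1/2,p\}\bigr)\le\Psi(d_2,R).
\]
\end{theorem}

Theorem~1 of \cite{WG} is the inequality $F(d_1,p)\le G(d_2,R)$. Theorem~2 of \cite{WG} is the case $d_1/2<p$ of Theorem~\ref{thm:clique}. For completeness we also recover their sublinear bound.

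\begin{proposition}[Sublinear regime]\label{prop:sub}
Let $D_n=o(n)$ and $D_n'=o(n)$ be positive integers, and let $R$ be $(D_n,D_n')$-achievable. Then, for all large $n$,
\begin{equation}\label{eq:sub}
\Bigl(\frac n{D_n}\Bigr)^{D_n}\Bigl(\frac{D_n'}{e^2nR}\Bigr)^{D_n'}\le1 .
\end{equation}
In particular, constant positive integer thresholds $(D,D')$ must satisfy $D\le D'$.
\end{proposition}

The expression bounded in \cite[Prop.~1]{WG} is the left side of \eqref{eq:sub} multiplied by $\bigl(4(p-\epsilon_n)(1-p-\epsilon_n)\bigr)^{D_n/2}$, where $\epsilon_n\to0$. This factor is at most $1$ for large $n$.

\section{Proofs}\label{sec:proofs}

\subsection{Reduction to one Hamming ball}

\begin{proposition}[A ball with many correctly decoded sequences]\label{prop:ball}
Suppose that $\Pr[X^n\in\mathcal C_n]\to1$, that $r_n/n\to\rho$, and that $0<\delta<\min\{\rho,p\}$. Then for all large $n$ there is $y\in\{0,1\}^n$ with
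\[
|\mathcal C_n\cap B(y,r_n)|\ge\tfrac12\,2^{nh_2(\delta)}.
\]
\end{proposition}

\begin{proof}
Fix $\tau$ with $\delta<\tau<\min\{\rho,p\}$, and put $q=(p-\tau)/(1-2\tau)\in(0,\frac12)$. Let $Y^n$ and $Z^n$ be independent, with i.i.d.\ Bernoulli($q$) and Bernoulli($\tau$) coordinates respectively. Since $q(1-\tau)+(1-q)\tau=p$, the sum $Y^n\oplus Z^n$ has the law of $X^n$. Together with the law of large numbers, this gives
\[
\Pr\bigl[\,Y^n\oplus Z^n\in\mathcal C_n,\ \ \delta n\le|Z^n|\le r_n\,\bigr]\to1 .
\]
By independence, for large $n$ there is a fixed $y$ such that $Z^n$ lies with probability at least $\frac12$ in the set
\[
\mathcal S=\{z:\ y\oplus z\in\mathcal C_n,\ \ \delta n\le|z|\le r_n\}.
\]
Every $z\in\mathcal S$ satisfies
\[
\Pr[Z^n=z]\le\bigl(\tau^{\delta}(1-\tau)^{1-\delta}\bigr)^n\le2^{-nh_2(\delta)}.
\]
The first step uses $|z|\ge\delta n$ and $\tau<\frac12$. The second holds because $t^\delta(1-t)^{1-\delta}$ is largest at $t=\delta$. Hence $|\mathcal S|\ge\frac12 2^{nh_2(\delta)}$, and $y\oplus\mathcal S\subseteq\mathcal C_n\cap B(y,r_n)$.
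\end{proof}

\subsection{Counting codewords}

For $c\in\{0,1\}^\ell$ and $0<\lambda\le1$, we have the usual volume bound
\begin{equation}\label{eq:volume}
|B(c,D)|\le\sum_{u\in\{0,1\}^\ell}\lambda^{d_H(u,c)-D}=(1+\lambda)^\ell\lambda^{-D}.
\end{equation}
Given $d>0$, set $\lambda_d=d/(R-d)$ if $d<R/2$, and $\lambda_d=1$ otherwise. Then $0<\lambda_d\le 1$, and substitution shows that
\begin{equation}\label{eq:G}
R\log(1+\lambda_d)-d\log\lambda_d=G(d,R).
\end{equation}

A set of diameter at most $D$ obeys the bound \eqref{eq:volume} with $D/2$ in place of $D$. This is the case $U=V$ of the next lemma. Allowing two different sets is what makes the induction work.

\begin{lemma}[Two sets within bounded distance]\label{lem:cross}
Let $0<\lambda\le1$ and $D\in\mathbb R$. If $U,V\subseteq\{0,1\}^\ell$ and $d_H(u,v)\le D$ for all $u\in U$ and $v\in V$, then
\[
|U|\,|V|\le(1+\lambda)^{2\ell}\lambda^{-D}.
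\]
\end{lemma}

\begin{proof}
We use induction on $\ell$. If $\ell=0$, then either one of the sets is empty, or $|U||V|=1$ and $D\ge0$. The claim holds in both cases.

For $\ell\ge1$, let $a_i$ and $b_i$ be the numbers of words in $U$ and in $V$, respectively, that end in the bit $i$. Put $M=(1+\lambda)^{2\ell-2}\lambda^{-D}$. Two words with different last bits lose one unit of distance when that bit is deleted. The induction hypothesis, applied with $D$ and with $D-1$, therefore gives
\[
a_0b_0,\ a_1b_1\le M,\qquad a_0b_1,\ a_1b_0\le\lambda M .
\]
Expanding $(M-a_0b_0)(M-a_1b_1)\ge0$, we get
\[
a_0b_0+a_1b_1\le M+\frac{(a_0b_1)(a_1b_0)}{M}\le(1+\lambda^2)M .
\]
Adding $a_0b_1+a_1b_0\le2\lambda M$ yields $|U||V|\le(1+\lambda)^2M$.
\end{proof}

\subsection{The degree bound}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Fix $0<\delta<\min\{d_1,p\}$, and for large $n$ take $y$ from Proposition~\ref{prop:ball} with $r_n=D_n$. By \eqref{eq:stable}, the encoder maps $\mathcal C_n\cap B(y,D_n)$ injectively into $B(f_n(y),D_n')$. Thus \eqref{eq:volume}, with $\lambda=\lambda_{d_2}$, gives
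\[
\tfrac12\,2^{nh_2(\delta)}\le(1+\lambda)^{nR}\lambda^{-D_n'}.
\]
Take logarithms, divide by $n$ and let $n\to\infty$. By \eqref{eq:G}, $h_2(\delta)\le G(d_2,R)$. Letting $\delta\uparrow\min\{d_1,p\}$ proves the second inequality.

It remains to compare with $F$. If $d_1\ge2p(1-p)$, then $d_1>p$, and both sides of the first inequality equal $h_2(p)$. Otherwise $t=d_1/2$ lies in $(0,p(1-p))$, so $t/(1-p)$ differs from both $t/p$ and $1-t/p$. Strict concavity of $h_2$ gives $s(t)<h_2(2t)=h_2(d_1)$. After rewriting $h_2(t/p)$ as $h_2(1-t/p)$, it also gives $s(t)<h_2(p)$.
\end{proof}

\subsection{The clique size bound}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Fix $0<\delta<\min\{d_1/2,p\}$, and for large $n$ take $y$ from Proposition~\ref{prop:ball} with $r_n=D_n/2$. The points of $\mathcal C_n\cap B(y,D_n/2)$ are pairwise within distance $D_n$. Their codewords are distinct and, by \eqref{eq:stable}, pairwise within distance $D_n'$. Apply Lemma~\ref{lem:cross} with $U=V$ equal to this set of codewords and $\lambda=\lambda_{d_2/2}$. Taking square roots gives
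\[
\tfrac12\,2^{nh_2(\delta)}\le|U|\le(1+\lambda)^{nR}\lambda^{-D_n'/2}.
\]
As before, \eqref{eq:G} yields $h_2(\delta)\le G(d_2/2,R)=\Psi(d_2,R)$. Now let $\delta\uparrow\min\{d_1/2,p\}$.
\end{proof}

\begin{remark}
The center $y$ need not be typical or correctly decoded. This is allowed because \eqref{eq:stable} holds for all pairs, and it explains the gain in Theorem~\ref{thm:degree}: the argument in \cite{WG} applies stability only within one type class.
\end{remark}

\section{Numerical evaluations}\label{sec:num}

Take $d_1=0.2$ and $d_2=0.21$, one of the settings plotted in \cite{WG}, together with $p=0.2$ and $R=0.92$. This rate exceeds the source entropy, and it passes both tests of \cite{WG}:
\[
F(d_1,p)\approx0.635<0.713\approx G(d_2,R),\qquad h_2(d_1/2)\approx0.469<0.471\approx\Psi(d_2,R).
\]
However, $h_2(\min\{d_1,p\})\approx0.722>G(d_2,R)$, so Theorem~\ref{thm:degree} rules it out.

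\section{Future work}\label{sec:future}

We have proved necessary conditions only. Each proof looks at a single ball, whereas a stable encoder must handle many overlapping balls consistently. It is natural to ask whether these overlaps force a larger rate.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:sub}}

Write $D=D_n$, $D'=D_n'$, $P(x)=\Pr[X^n=x]$ and $\theta=(1-p)/p$. Let $N(y)$ count the sequences $x\in\mathcal C_n$ obtained from $y$ by changing exactly $D$ zeros to ones. Each such pair has $P(y)=\theta^DP(x)$, so
\[
\max_yN(y)\ge\sum_yP(y)N(y)=\sum_{x\in\mathcal C_n}P(x)\,\theta^D\binom{|x|}{D}.
\]
Since $D=o(n)$ and $\theta p>\frac12$, the sequences $x\in\mathcal C_n$ with $\theta(|x|-D)\ge n/2$ have total probability tending to $1$. For each of them,
\[
\theta^D\binom{|x|}{D}\ge\frac{(n/2)^D}{D!}\ge\frac12\Bigl(\frac nD\Bigr)^D,
\]
because $(D-1)!\le(D/2)^{D-1}$ by the AM--GM inequality. Hence, for large $n$, some $y$ has $N(y)\ge e^{-1}(n/D)^D$.

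On the other hand, stability and injectivity on $\mathcal C_n$ give $N(y)\le|B(f_n(y),D')|$. For large $n$ we may take $\lambda=D'/(nR)\le1$ in \eqref{eq:volume}, which gives $N(y)\le(enR/D')^{D'}$. Combining the two estimates and using $e\le e^{D'}$ proves \eqref{eq:sub}. For constant thresholds, \eqref{eq:sub} implies that $n^{D-D'}$ is bounded, so $D\le D'$.\qed

\end{document}
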